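# Mixed Nash Equilibria of the Binary Gaussian Signaling Game and Their Number of Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the signaling game of Sarıtaş, Gezici and Yüksel, a peak-limited transmitter reports one of two hypotheses over a Gaussian channel to a receiver with its own priors and costs. In the scalar game with deterministic signals and single-threshold receivers, an informative Nash equilibrium is unique up to reflection. We remove these two restrictions on the policies. Suppose the players agree on the better decision under each hypothesis. Then every informative equilibrium uses $n$ thresholds and two interlacing constellations with $n+1$ points in total, and the possible values of $n$ are exactly $1,\dots,N$. The maximum $N$ is infinite precisely when the receiver's likelihood ratio threshold $\tau$ equals one. For equal power limits, $N$ is twice the least number of translates of the noise density having a positive combination that is constant within a factor $\max\{\tau,1/\tau\}$ on the signal interval. For fixed $\tau\ne1$ and arbitrary power limits, we determine $N$ up to an additive constant: it is linear in the smaller amplitude, with a slope given by elliptic integrals. As both amplitudes grow, the receiver's equilibrium risks fill the interval between error-free communication and babbling. If the players strictly disagree under some hypothesis, at most two thresholds occur, and we list the informative equilibria explicitly.

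## 1. INTRODUCTION

Sarıtaş, Gezici and Yüksel [1] treat binary signal design and detection as a game between a transmitter and a receiver whose priors or costs differ. Their Nash analysis assumes deterministic signals and single-threshold decision rules. Each assumption supports the other: a single threshold is the best reply to deterministic signals, and deterministic signals are the best reply to a single threshold.

Once both are dropped, a randomizing transmitter and a receiver with several thresholds can also be best replies to each other. This paper asks what these equilibria look like and how many thresholds they can have.

### 1.1 Notation

The standard normal density is $\phi$, its upper tail is $\mathcal Q$, and $*$ denotes convolution. We write $x^+=\max\{x,0\}$ and
$$K(k)=\int_0^{\pi/2}(1-k^2\sin^2s)^{-1/2}\,ds.$$
Decision rules that agree almost everywhere are identified.

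### 1.2 Preliminaries

Let $\sigma^2$ be the noise variance and $P_i>0$ the power limit under hypothesis $\mathcal H_i$. After rescaling, the observation under $\mathcal H_i$ is
$$Y=S_i+Z,\qquad Z\sim\mathcal N(0,1),\qquad S_i\in I_i=[-A_i,A_i],\qquad A_i=\sqrt{P_i}/\sigma .$$
The transmitter chooses the law $\mu_i$ of $S_i$, which is independent of $Z$. The receiver chooses a measurable rule $\delta:\mathbb R\to[0,1]$, the probability of deciding $\mathcal H_1$. Put
$$f=f_\delta=\delta*\phi,\qquad \alpha=\int f\,d\mu_0,\qquad \beta=\int f\,d\mu_1 .$$

Player $j\in\{t,r\}$ has positive priors $\pi_i^j$ and pays $C^j_{ki}$ when $\mathcal H_k$ is decided and $\mathcal H_i$ is true. The Bayes risk is
$$r^j=\pi_0^jC^j_{00}+\pi_1^jC^j_{01}+\pi_0^j(C^j_{10}-C^j_{00})\alpha-\pi_1^j(C^j_{01}-C^j_{11})\beta .$$
A triple $(\mu_0,\mu_1,\delta)$ is a *Nash equilibrium* if neither player can lower its own risk by a unilateral change. As in [1], let
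$$\tau=\frac{\pi_0^r(C^r_{10}-C^r_{00})}{\pi_1^r(C^r_{01}-C^r_{11})},\qquad 
\xi_0=\frac{C^t_{10}-C^t_{00}}{C^r_{10}-C^r_{00}},\qquad 
\xi_1=\frac{C^t_{01}-C^t_{11}}{C^r_{01}-C^r_{11}} .$$

Throughout, we assume $0<\tau<\infty$ and $\xi_0\xi_1\ne0$. Relabeling the decisions if needed, we take $C^r_{01}>C^r_{11}$. The receiver then maximizes its *value*
$$\beta-\tau\alpha=\int\delta g,\qquad g=(\mu_1-\tau\mu_0)*\phi .$$

The best constant rule has the babbling value $V_{\rm b}=(1-\tau)^+$. An equilibrium is *informative* if its value exceeds $V_{\rm b}$, or equivalently if $g$ takes both signs. In that case $\delta=\mathbb 1_{\{g>0\}}$, because $g$ is analytic. For $\alpha,\beta\in[0,1]$, considering $\tau\ge1$ and $\tau<1$ separately gives
$$\beta-\tau\alpha>V_{\rm b}\ \Longrightarrow\ \alpha<\beta. \tag{1}$$

The costs are *aligned* if $\xi_0,\xi_1>0$. This covers the team problem and the game in which only the priors differ. With aligned costs, $(\mu_0,\mu_1)$ is a best reply exactly when $\mu_0$ is supported on the minimizers of $f$ over $I_0$ and $\mu_1$ on its maximizers over $I_1$.

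Exchanging the labels of both the hypotheses and the decisions replaces $(\tau,A_0,A_1,\xi_0,\xi_1)$ by $(1/\tau,A_1,A_0,\xi_1,\xi_0)$. We call this the *label symmetry*.

### 1.3 A Motivating Example

Take aligned costs and $A_0=A_1=A$. Let the transmitter send $0$ under $\mathcal H_1$, and $\pm A$ with equal probabilities under $\mathcal H_0$. If $\tau<e^{A^2/2}$, the receiver's best reply is
$$\delta=\mathbb 1_{\{|y|<t\}},\qquad \cosh(At)=e^{A^2/2}/\tau,\qquad t>0. \tag{2}$$
Now $f(x)$ decreases in $|x|$, so the transmitter has no profitable deviation. This is an informative equilibrium with two thresholds. Unlike the antipodal equilibrium of [1], it exists only when the power is large enough relative to $\tau$.

### 1.4 Related Literature

Crawford and Sobel [2] showed, for noiseless communication of a continuous state, that the possible numbers of equilibrium bins form a set $\{1,\dots,N\}$. The number of bins for log-concave sources is studied in [3], and the effect of transmission errors in [4]. Conditions for revealing, quantized and randomized signaling are examined in [5]. Hernández and von Stengel [6] study which deterministic codes are equilibria over discrete noisy channels. In our setting the state has only two values, and the multiplicity comes from the channel.

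The use of analyticity to obtain finite input supports goes back to Smith [7], and zero counting is used to bound their size in [8]. The closest mathematical antecedent of Section 2 is the theory of $n$-widths for totally positive kernels of Micchelli and Pinkus [9], [10]. Step functions with equioscillating transforms, and their comparison by sign counting, come from that theory. We need a version with two levels and two signal intervals, and prove it directly.

Gaussian mixtures with centers in $[-A,A]$ can have order $A^2$ modes [11], [12], so mode counting alone does not give a linear bound. We borrow the lattice mixture used in [11]. Ma, Wu and Yang [13] determine, up to constant factors, the number of components needed to approximate Gaussian mixtures with compactly supported mixing laws in several divergences. Our game leads to a different, uniform approximation problem, which we solve up to an additive constant at each fixed accuracy. The quadrature and low-rank arguments for Theorem 3.3(ii) are adapted from the ideas in [13].

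### 1.5 Contributions

For the scalar channel with aligned costs, the results are as follows.

1. All informative equilibria, over all $\tau$, are parametrized by an alternating binary word and a false alarm probability (Theorems 2.1 and 2.2).
2. For a given $\tau$, the possible numbers of thresholds are $1,\dots,N$. For equal power limits, $N$ has an exact dual formula (Theorems 3.1 and 3.2).
3. For fixed $\tau\ne1$, $N$ is determined up to an additive constant. Its rate of divergence as $\tau\to1$ at fixed powers is also found (Theorem 3.3).
4. For equal power limits, there are finitely many informative equilibria if and only if $\tau\ne1$ (Theorem 3.4).
5. As both amplitudes grow, every value in $(V_{\rm b},1)$ is a limit of equilibrium values (Theorem 4.1).

Section 5 treats conflicting costs, and Section 6 states what remains open.

## 2. NASH GAME ANALYSIS WITH ALIGNED COSTS

Costs are aligned throughout Sections 2–4, unless stated otherwise.

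An *$n$-threshold rule* is a $\{0,1\}$-valued rule that switches at exactly $n$ points $t_1<\dots<t_n$. A *pattern of order $n\ge1$* is one of the two alternating binary words $w=w_0\cdots w_n$. We put $J_i=\{j:w_j=i\}$.

### 2.1 Three Lemmas on Sign Changes

**Lemma 2.1.** *Let $x_0<\dots<x_n$ and $G(y)=\sum_jc_j\phi(y-x_j)$ with $c\ne0$.*

*(i) The number of real zeros of $G$, with multiplicity, is at most the number of sign changes of $c$, zero entries being ignored.*

*(ii) Given $n$ real zeros, with multiplicity, there is such a $G$ having them, unique up to a scalar. Its coefficients are nonzero and alternate in sign. It has no further zeros, and it has the sign of $c_0$ near $-\infty$.*

*Proof.* Since $G/\phi=\sum_jc_je^{-x_j^2/2}e^{x_jy}$, part (i) is Descartes' rule for exponential sums [14, Part V]. In (ii), there are $n$ homogeneous equations in $n+1$ unknowns. By (i), every nonzero solution has $n$ sign changes and no further zeros. In particular $c_0\neq 0$, so the solution space has dimension one. The term $j=0$ dominates as $y\to-\infty$. ∎

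Points $x_0<\dots<x_m$ form a *zigzag of length $m$* for $f$ if the differences $f(x_j)-f(x_{j-1})$ are nonzero and alternate in sign.

**Lemma 2.2.** *If $\delta$ has $n$ thresholds, every zigzag for $f_\delta$ has length $m\le n$. If $m=n$, then $f'$ has exactly $n-1$ zeros $z_1<\dots<z_{n-1}$, which are simple and lie in $(x_0,x_n)$. Moreover,*
$$x_j\in B_j:=(z_{j-1},z_{j+1}),$$
*where $z_j=-\infty$ for $j\le0$ and $z_j=\infty$ for $j\ge n$. On $(z_{j-1},z_j)$, $1\le j\le n$, the sign of $f'$ is that of $f(x_j)-f(x_{j-1})$.*

*Proof.* The case $n=0$ is trivial. Otherwise $f'=\pm\sum_k(-1)^k\phi(\cdot-t_k)$ has at most $n-1$ zeros, with multiplicity. The mean value theorem gives $y_j\in(x_{j-1},x_j)$ at which $f'$ has the sign of $f(x_j)-f(x_{j-1})$. Hence $f'$ has a zero $z_j\in(y_j,y_{j+1})$ for $1\le j<m$. All the assertions follow. ∎

**Lemma 2.3.** *Let $w$ have order $n$, and let $\tilde\delta$ be an $n$-threshold rule equal to $w_0$ near $-\infty$. Let $\delta$ be any rule and $x_0<\dots<x_n$. If $f_{\tilde\delta}(x_j)\le f_\delta(x_j)$ on $J_1$ and $f_{\tilde\delta}(x_j)\ge f_\delta(x_j)$ on $J_0$, then $\delta=\tilde\delta$.*

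*Proof.* Choose $G$ in Lemma 2.1(ii) to vanish at the thresholds of $\tilde\delta$, with $c_j>0$ on $J_1$. Then $\tilde\delta=\mathbb 1_{\{G>0\}}$, so
$$\int|\tilde\delta-\delta|\,|G|=\int(\tilde\delta-\delta)G=\sum_jc_j\big(f_{\tilde\delta}(x_j)-f_\delta(x_j)\big)\le0 .\qquad∎$$

### 2.2 Equilibrium Solutions

A rule $\delta$ *equioscillates* with pattern $w$ of order $n$ and levels $\alpha<\beta$ if:

- it has $n$ thresholds and equals $w_0$ near $-\infty$;
- $\min_{I_0}f=\alpha$ and $\max_{I_1}f=\beta$;
- there are *contact points* $x_0<\dots<x_n$, with $x_j\in I_{w_j}$, such that $f(x_j)=\alpha$ on $J_0$ and $f(x_j)=\beta$ on $J_1$.

By Lemma 2.2, for $j\in J_1$ the function $f$ is strictly monotone on $B_j$ or has a single peak there. The same holds for $-f$ when $j\in J_0$. The contact points are therefore unique. Since $f'$ does not vanish at $x_0$ or $x_n$, these two points use full power. If $A_0=A_1=A$, then $x_0=-A$, $x_n=A$, and $x_j=z_j$ otherwise.

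**Theorem 2.1.** *In every informative equilibrium, $\delta$ equioscillates with some pattern $w$, and the support of $\mu_i$ is $\{x_j:j\in J_i\}$. Conversely, every equioscillating rule belongs to an informative equilibrium for exactly one triple $(\tau,\mu_0,\mu_1)$.*

*Proof.* Consider an informative equilibrium. By (1), the analytic function $f$ is nonconstant, and the supports of $\mu_0$ and $\mu_1$ are finite and disjoint. List their union as $x_0<\dots<x_m$ and label each point by its hypothesis. Let $s$ be the number of label changes. By Lemma 2.1, $\delta$ has $n\le s$ thresholds.

Between consecutive points labeled $1$ there is a point with $f<\beta$. Between consecutive points labeled $0$ there is one with $f>\alpha$. Inserting these $m-s$ points produces a zigzag of length $2m-s$. By Lemma 2.2,
$$2m-s\le n\le s\le m .$$
Thus $m=s=n$, and the labels form a pattern $w$. The term of $g$ centered at $x_0$ dominates near $-\infty$, so $\delta=w_0$ there.

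Conversely, let $\delta$ equioscillate. By the first part, an informative equilibrium using $\delta$ must have $g=\sum_jc_j\phi(\cdot-x_j)$, where the $x_j$ are the contact points. It must also satisfy $g(t_k)=0$ for all $k$ and $\sum_{J_1}c_j=1$. Lemma 2.1(ii) gives exactly one such $c$, and it is positive on $J_1$ and negative on $J_0$. This forces
$$\tau=-\sum_{J_0}c_j,\qquad \mu_1(\{x_j\})=c_j\ \ (j\in J_1),\qquad \mu_0(\{x_j\})=-c_j/\tau\ \ (j\in J_0). \tag{3}$$
With these choices, $g$ takes both signs, $\delta=\mathbb 1_{\{g>0\}}$, and both players use best replies. ∎

To construct equioscillating rules, let $\mathcal R_w$ be the set of $(a,b)\in[0,1]^2$ that have a *witness*. A witness is a rule $\delta$ together with points $x_0\le\dots\le x_n$, $x_j\in I_{w_j}$, such that
$$f_\delta(x_j)\le a\quad(j\in J_0),\qquad f_\delta(x_j)\ge b\quad(j\in J_1).$$
The set $\mathcal R_w$ is compact. Indeed, the rules form a weak-* compact subset of $L^\infty$, and $x\mapsto\phi(\cdot-x)$ is continuous into $L^1$.

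**Lemma 2.4.** *Let $U\subset\mathbb R^2$ be open, convex and disjoint from $\mathcal R_w$. Assume that $U$ is stable under decreasing the first coordinate and under increasing the second. Let $(\alpha,\beta)\in\mathcal R_w\cap\overline U$ with $\alpha<\beta$.*

*Then the rule in any witness for $(\alpha,\beta)$ equioscillates with pattern $w$ and levels $\alpha,\beta$. The number $\tau'$ assigned to this rule by (3) satisfies $b-\tau'a\ge\beta-\tau'\alpha$ on $U$.*

*Proof.* Fix a witness $(\delta,x)$. Its points are distinct and form a zigzag, since $\alpha<\beta$. Consider the following subsets of $\mathbb R^{n+1}$:
$$X=\{(f_{\delta'}(x_j))_j:\delta'\text{ is a rule}\},\qquad 
\widehat U=\{v:(\max_{J_0}v_j,\min_{J_1}v_j)\in U\}.$$
They are disjoint and convex, and $\widehat U$ is open. Hence some $c\ne0$ satisfies
$$c\cdot v\le c\cdot v'\qquad\text{for all }v\in X,\ v'\in\operatorname{cl}\widehat U. \tag{4}$$
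The stability of $U$ gives $c_j\ge0$ on $J_1$ and $c_j\le0$ on $J_0$.

Let $v^*=(f_\delta(x_j))_j$, and let $v^{a,b}$ have entries $a$ on $J_0$ and $b$ on $J_1$. Since $(\alpha-\epsilon,\beta+\epsilon)\in U$ for every $\epsilon>0$, both $v^*$ and $v^{\alpha,\beta}$ lie in $\operatorname{cl}\widehat U$.

Taking $v'=v^*$ in (4) shows that $\delta$ maximizes $\int\delta G$, where $G=\sum_jc_j\phi(\cdot-x_j)$. Thus $\delta=\mathbb 1_{\{G>0\}}$. It has at most $n$ thresholds by Lemma 2.1 and at least $n$ by Lemma 2.2. So it has exactly $n$, every $c_j$ is nonzero, and $\delta=w_0$ near $-\infty$.

Next, (4) gives $c\cdot(v^*-v^{\alpha,\beta})\le0$. Each term of this sum is nonnegative, so $v^*=v^{\alpha,\beta}$. We have shown that *every* witness for $(\alpha,\beta)$ meets all of its inequalities with equality.

It follows that each $x_j$ with $j\in J_1$ is a local maximizer of $f$ on $I_1$. Otherwise a small move of $x_j$ would give a witness with a strict inequality. By the shape of $f$ in Lemma 2.2, $x_j$ then maximizes $f$ on $I_1\cap\overline{B_j}$. The sets $\overline{B_j}$, $j\in J_1$, cover $\mathbb R$, so $\max_{I_1}f=\beta$. In the same way, $\min_{I_0}f=\alpha$.

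Finally, $c$ is a positive multiple of the vector in (3). The last assertion is (4) with $v=v^*$ and $v'=v^{a,b}$. ∎

**Theorem 2.2.** *For every pattern $w$ and every $\alpha\in(0,1)$, exactly one rule equioscillates with pattern $w$ and lower level $\alpha$. Its upper level is*
$$\beta_w(\alpha)=\max\{b:(\alpha,b)\in\mathcal R_w\}.$$

*Proof.* For small $\epsilon>0$, the rule $\alpha\pm\epsilon\cos\omega y$ has $f(x)=\alpha\pm\epsilon e^{-\omega^2/2}\cos\omega x$. Taking $\omega$ large, $x_j=j\pi/\omega$, and the appropriate sign shows that $\beta_w(\alpha)>\alpha$. Existence now follows from Lemma 2.4 with $U=\{a<\alpha,\ b>\beta_w(\alpha)\}$.

Suppose $\delta$ and $\tilde\delta$ both have pattern $w$ and lower level $\alpha$, with upper levels $\beta\ge\tilde\beta$. Lemma 2.3, applied at the contact points of $\delta$, gives $\delta=\tilde\delta$. ∎

**Remark 2.1.** For fixed power limits, Theorems 2.1 and 2.2 give a bijection between the pairs $(w,\alpha)$ and the informative equilibria of the games with $0<\tau<\infty$. It remains to determine which patterns occur for a given $\tau$.

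## 3. THE NUMBER OF THRESHOLDS

### 3.1 Existence and Ranking

Fix $\tau$. Put $V_w=\max_{\mathcal R_w}(b-\tau a)$, and let $V_n$ be the larger of the two values of $V_w$ for patterns of order $n$.

**Theorem 3.1.** *An informative equilibrium with pattern $w$ exists if and only if $V_w>V_{\rm b}$. In that case $V_w$ is the largest value of such an equilibrium.*

*There is $N\in\{1,2,\dots,\infty\}$ such that an informative equilibrium with $n$ thresholds exists exactly for the integers $1\le n\le N$. In this range, $V_n$ is strictly decreasing.*

*Proof.* By Theorem 2.1, an informative equilibrium with pattern $w$ has $(\alpha,\beta)\in\mathcal R_w$. Its value therefore lies in $(V_{\rm b},V_w]$.

Conversely, suppose $V_w>V_{\rm b}$. A maximizer $(\alpha,\beta)$ satisfies $\alpha<\beta$ by (1). Apply Lemma 2.4 with $U=\{b-\tau a>V_w\}$. The function $b-\tau'a$ is bounded below on this half-plane only if $\tau'=\tau$. We obtain an equilibrium of the given game with value $V_w$.

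Deleting the last point of a witness shows that $V_{n-1}\ge V_n$ for $n\ge2$. If $V_{n-1}=V_n>V_{\rm b}$, Lemma 2.4 applies both to an optimal witness of order $n$ and to its shortened version. The same rule would then have both $n$ and $n-1$ thresholds, which is impossible. Finally, antipodal signals give $V_1>V_{\rm b}$. ∎

Let $A=\min\{A_0,A_1\}$. Every point of a witness except the two outermost ones lies in $[-A,A]$, because either it or both of its neighbors are confined there. Hence, for $n\ge3$,
$$V_n(A,A)\le V_n(A_0,A_1)\le V_{n-2}(A,A). \tag{5}$$
The first inequality holds for all $n\ge1$. Consequently,
$$N(A,A)\le N(A_0,A_1)\le N(A,A)+2. \tag{6}$$

### 3.2 An Exact Formula

For $\tau\ge1$, let $M=M(A,\tau)$ be the least $m$ for which there are $p_k>0$ and $y_k\in\mathbb R$ with
$$1\le u(x):=\sum_{k=1}^mp_k\phi(x-y_k)\le\tau\qquad\text{for all }|x|\le A. \tag{7}$$
Set $M=\infty$ if no such $m$ exists.

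**Theorem 3.2.** *Let $A_0=A_1=A$ and $\tau\ge1$. A pattern occurs in an informative equilibrium if and only if it contains at most $M(A,\tau)$ zeros. Consequently, for equal power limits and every $\tau>0$,*
$$N=2M\big(A,\max\{\tau,1/\tau\}\big).$$

One direction rests on the following lemma, which is also used in the next subsection.

**Lemma 3.1.** *Let $\tau\ge1$, and let $F=\rho*\phi$ be finite, where $\rho$ is a nonnegative measure. Suppose that $m\ge1$ and that points $x_0<\dots<x_{2m}$ in $[-A,A]$ satisfy*
$$\min_{j\text{ odd}}F(x_j)>\tau\max_{j\text{ even}}F(x_j).$$
*Then $M>m$.*

*Proof.* Suppose $M\le m$. After discarding points, we may assume $M=m$. Take $u$ as in (7); its centers are distinct by minimality. Choose $G=\sum_jc_j\phi(\cdot-x_j)$ with a double zero at each $y_k$ and with $c_0>0$. By Lemma 2.1, $G\ge0$ and $(-1)^jc_j>0$.

Put $\lambda=\max_{j\text{ even}}F(x_j)$. Then $F-\lambda u$ is nonpositive at the even points and positive at the odd points. This gives the contradiction
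$$0>\sum_jc_j(F-\lambda u)(x_j)=\int G\,d\rho-\lambda\sum_kp_kG(y_k)=\int G\,d\rho\ge0.\qquad∎$$

*Proof of Theorem 3.2.* Here $V_{\rm b}=0$. By Theorem 3.1 and scaling, $w$ occurs exactly when there are a bounded function $\psi\ge0$ and increasing points $x_j\in[-A,A]$ such that
$$\min_{J_1}(\psi*\phi)(x_j)>\tau\max_{J_0}(\psi*\phi)(x_j). \tag{8}$$
This property passes to patterns formed by consecutive letters of $w$. If $w$ occurs and has $m+1\ge2$ zeros, Lemma 3.1 gives $M\ge m+1$. For one zero, $M\ge1$ is trivial.

For the converse, let $0\le m<M$. It suffices to prove (8) for the pattern $101\cdots01$ with $m+1$ zeros.

First let $m\ge1$, and consider the shorter pattern $01\cdots10$ of order $2m$. For each $\alpha$, the rule of Theorem 2.2 is the indicator of $m$ bounded intervals. Suppose its upper level is at most $\tau\alpha$ for every $\alpha$. Then $1\le f/\alpha\le\tau$ on $[-A,A]$, and Lemma 2.2 gives $f\le\alpha$ outside $[-A,A]$.

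Evaluating $f$ at the midpoint of one of the intervals, of length $\ell$, yields
$$1-2\mathcal Q(\ell/2)\le\tau\alpha.$$
Thus $\ell=O(\alpha)$ as $\alpha\to0$. Along a sequence $\alpha\to0$, all $m$ ratios $\ell/\alpha$ converge, and all midpoints converge in $[-\infty,\infty]$. The functions $f/\alpha$ then converge pointwise to a sum satisfying (7) with at most $m$ terms. This contradicts $m<M$.

Hence (8) holds for $01\cdots10$. By continuity, we may take all its points in $(-A,A)$. Choose $\lambda>0$ such that $\psi*\phi<\lambda$ at the points labeled $0$ and $\psi*\phi>\tau\lambda$ at those labeled $1$. When $m=0$, take instead the single point $0$ with label $0$, together with $\psi=1$ and $\lambda=2$.

Now add to $\psi$ the function
$$\frac{\tau\lambda}{\mathcal Q(R-A)}\,\mathbb 1_{\{|y|>R\}}.$$
Its convolution with $\phi$ exceeds $\tau\lambda$ at $\pm A$, and tends to zero at each point of $(-A,A)$ as $R\to\infty$. For large $R$, we can therefore adjoin $\pm A$ with label $1$ and obtain (8).

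The longest pattern with $M<\infty$ zeros has order $2M$. The case $\tau<1$ follows from the label symmetry. ∎

**Remark 3.1.** A single Gaussian is flattest on $[-A,A]$ when centered at the origin, so $M=1$ exactly when $\tau\ge e^{A^2/2}$. In that range the patterns are $01$, $10$ and $101$. The pattern $010$ appears when $\tau<e^{A^2/2}$, in agreement with (2).

### 3.3 Dependence on the Power and on the Receiver's Threshold

**Theorem 3.3.** *Let $A=\min\{A_0,A_1\}$ and $\bar\tau=\max\{\tau,1/\tau\}$.*

*(i) For $\tau\ne1$, there is a constant $D_\tau$, depending only on $\tau$, such that*
$$\frac{4A}{h_\tau}\le N\le\frac{4A}{h_\tau}+D_\tau,\qquad 
h_\tau=\left(2\pi\,\frac{K\big(\sqrt{1-\bar\tau^{-4}}\big)}{K(\bar\tau^{-2})}\right)^{1/2}.$$

*(ii) If $\tau=1$, then $N=\infty$. For fixed $A_0,A_1$, as $\tau\to1$ with $\tau\ne1$,*
$$N\sim\frac{2L}{\ln L},\qquad L=\ln\frac1{|\tau-1|}.$$

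For example, the slope $4/h_\tau$ is about $1.20$ when $\tau=2$.

The proof uses the periodized Gaussian. With $q=e^{-2\pi^2/h^2}$, Poisson summation and Jacobi's product formula [15, Ch. 21] give
$$
\begin{aligned}
\theta_h(x):=h\sum_{k\in\mathbb Z}\phi(x-kh)
&=1+2\sum_{k\ge1}q^{k^2}\cos\frac{2\pi kx}{h}\\
&=\prod_{k\ge1}(1-q^{2k})\Big(1+2q^{2k-1}\cos\frac{2\pi x}h+q^{4k-2}\Big).
\end{aligned}\tag{9}
$$
Thus $\theta_h$ is an increasing function of $\cos(2\pi x/h)$. Write $\theta_{\max}(h)=\theta_h(0)$ and $\theta_{\min}(h)=\theta_h(h/2)$. The series shows that $\theta_{\max}'>0$, and the product shows that $\theta_{\min}'<0$. The ratio $\theta_{\max}/\theta_{\min}$ increases from $1$ to $\infty$.

With $k'=(\theta_{\min}/\theta_{\max})^2$, Jacobi's inversion formula [15, Ch. 22] reads
$$q=\exp\!\big(-\pi K(k')/K(\sqrt{1-k'^2})\big).$$
Hence $h_\tau$ is the unique solution of $\theta_{\max}(h)/\theta_{\min}(h)=\bar\tau$.

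*Proof of Theorem 3.3.* By the label symmetry, (6) and Theorem 3.2, it suffices to estimate $M(A,\tau)$ for $\tau\ge1$.

*Lower bound in (i).* Take $h>h_\tau$ and $m=\lfloor2A/h\rfloor$. If $m\ge1$, apply Lemma 3.1 to $F(x)=\theta_h(x+A-h/2)$ at the points $x_j=-A+jh/2$. This gives $M\ge m+1>2A/h$, which also holds if $m=0$. Now let $h\downarrow h_\tau$.

*Upper bound in (i).* Put $h=h_\tau$. The infinite sum $\theta_h$ oscillates by exactly the permitted ratio, so it leaves no room for a truncation error. We create room by compressing the lattice gradually near $\pm A$. All constants below depend only on $\tau$.

For $\kappa\in(0,1]$, define
$$\eta(s)=\tfrac12\min\{1,e^{\kappa(|s|-A)}\},\qquad \chi(s)=\int_0^s(1-\eta),$$
$$u(x)=h\sum_{k\in\mathbb Z}\chi'(kh)\,\phi\big(x-\chi(kh)\big).$$
The map $\chi$ is an odd bijection of $\mathbb R$ with $\frac12\le\chi'<1$. Fix $x=\chi(s)$, and write $\eta_0=\eta(s)$ and $b=1-\eta_0$. Since $\ln\eta$ is $\kappa$-Lipschitz,
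$$|\chi'(s+v)-b|\le\kappa\eta_0|v|e^{|v|},\qquad |\chi(s+v)-x-bv|\le\kappa\eta_0v^2e^{|v|}.$$
Both $\chi(s+v)-x$ and $bv$ lie between $v/2$ and $v$, where $\phi\le\phi(v/2)$ and $|\phi'|\le|v|\phi(v/2)$. Therefore
$$\big|\chi'(s+v)\phi(\chi(s+v)-x)-b\phi(bv)\big|\le\kappa\eta_0(|v|+|v|^3)e^{|v|}\phi(v/2).$$
Summing over $v=kh-s$ gives
$$|u(x)-\theta_{bh}(bs)|\le D_1\kappa\eta_0,$$
with $D_1$ independent of $\kappa$, $s$ and $A$.

On $[h/2,h]$, the derivatives of $\theta_{\max}$ and $-\theta_{\min}$ have a positive lower bound. Hence, for some $\gamma>0$,
$$\theta_{\min}(h)+\gamma\eta_0\le\theta_{bh}(bs)\le\theta_{\max}(h)-\gamma\eta_0 .$$
Fix $\kappa$ with $D_1\kappa\le\gamma/2$. For $|x|\le A$ we have $\eta_0\ge\frac12e^{-(A-|x|)}$, because $|s|\ge|x|$. Thus
$$\theta_{\min}(h)+\tfrac\gamma4e^{-(A-|x|)}\le u(x)\le\theta_{\max}(h)\qquad(|x|\le A). \tag{10}$$

Delete the terms whose centers lie outside $[-A-R,A+R]$. The centers are at least $h/2$ apart, the weights are at most $h$, and $\phi(z)\le e^{-z}$. At $|x|\le A$, the deleted terms therefore contribute at most
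$$2h\sum_{i\ge0}\phi(A-|x|+R+ih/2)\le D_2e^{-R}e^{-(A-|x|)}.$$
Fix $R>0$ with $D_2e^{-R}\le\gamma/4$. By (10), the remaining sum, divided by $\theta_{\min}(h)$, satisfies (7).

Finally, $\chi(A)\ge A-1/(2\kappa)$ and $\chi'=\frac12$ beyond $A$. So every retained term has $|kh|\le A+2R+1/\kappa$, and
$$M\le\frac{2A}h+\frac{4R+2/\kappa}h+1 .$$

*Part (ii).* A finite sum $u$ is analytic and vanishes at infinity, so it cannot equal $1$ on an interval. Hence $M(A,1)=\infty$.

Let $\tau>1$. Take $u$ satisfying (7) with $m=M$ terms, and put $s_i=-A/2+iA/m$ for $0\le i\le m$. Since
$$e^{s_is_j}\phi(s_i+s_j-y)=\phi(y)\,e^{s_iy-s_i^2/2}\,e^{s_jy-s_j^2/2},$$
the matrix $[e^{s_is_j}u(s_i+s_j)]$ has rank at most $m$. Choose a null vector $v$ with $\max_i|v_i|=1$. Then
$$\sum_{l\ge0}\frac1{l!}\Big(\sum_iv_is_i^l\Big)^2=\sum_{i,j}v_iv_je^{s_is_j}\big(1-u(s_i+s_j)\big)\le(m+1)^2e^{A^2/4}(\tau-1).$$

The absolute values of the coefficients of the $i$th Lagrange polynomial for the nodes $s_0,\dots,s_m$ sum to at most
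$$\frac{(1+A/2)^m(m/A)^m}{i!\,(m-i)!}\le\Lambda^m,\qquad \Lambda=e(2+A)/A .$$
Applying this to an index with $|v_i|=1$ shows that $|\sum_jv_js_j^l|\ge\Lambda^{-m}$ for some $l\le m$. Therefore
$$\tau-1\ge\frac{e^{-A^2/4}}{(M+1)^2\Lambda^{2M}M!}. \tag{11}$$
In particular, $M\to\infty$ as $\tau\downarrow1$.

For the other direction, let $(y_k,\omega_k)$ be the $m$-point Gauss quadrature for the standard normal law. It is symmetric, has positive weights, and is exact through degree $2m-1$. Its error on a polynomial is a positive multiple of the $2m$th derivative at some point, so it does not overestimate any even moment. The function
$$u(x)=e^{-x^2/2}\sum_k\omega_ke^{xy_k}=\sum_k\frac{\omega_k}{\phi(y_k)}\phi(x-y_k)$$
therefore satisfies, for $|x|\le A$,
$$0\le1-u(x)\le e^{-x^2/2}\sum_{l\ge m}\frac{(x^2/2)^l}{l!}\le\frac{(A^2/2)^m}{m!}.$$
For $m=M-1\ge1$, the function $\tau u$ must violate (7). Thus
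$$1-\frac1\tau<\frac{(A^2/2)^{M-1}}{(M-1)!}. \tag{12}$$
By Stirling's formula, (11) and (12) give $L=M\ln M+O(M)$. Hence $M\sim L/\ln L$. ∎

### 3.4 Finiteness of the Equilibrium Set

**Theorem 3.4.** *Let $A_0=A_1=A$. Each $\beta_w$ is analytic on $(0,1)$, and the rule of Theorem 2.2 belongs to the game with $\tau=\beta_w'(\alpha)$. The game has finitely many informative equilibria if and only if $\tau\ne1$.*

*Proof.* Start from an equioscillating rule and vary its threshold vector $t$. The $n-1$ simple zeros $x_1(t),\dots,x_{n-1}(t)$ of $f_t'$ depend analytically on $t$ and locally remain in $(-A,A)$. Set $x_0=-A$ and $x_n=A$, and consider the equations
$$f_t(x_j(t))=(1-w_j)\alpha+w_j\beta,\qquad0\le j\le n .$$
Nearby solutions again equioscillate, since $f_t'$ has no other zeros. With signs $\epsilon_k=\pm1$, the linearized equations are
$$\sum_k\epsilon_k\phi(x_j-t_k)\,dt_k=(1-w_j)\,d\alpha+w_j\,d\beta .$$

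Multiply by the coefficients $c_j$ in (3) and sum over $j$. Since $g(t_k)=0$, we get $d\beta=\tau\,d\alpha$. If $d\alpha=0$, then $d\beta=0$, and Lemma 2.1(i) gives $dt=0$. By the analytic implicit function theorem, $(t,\beta)$ is locally an analytic function of $\alpha$. The uniqueness in Theorem 2.2 identifies $\beta$ with $\beta_w$, which proves the first assertion.

For a given $\tau$, the informative equilibria with pattern $w$ thus correspond one-to-one to the points of
$$E=\{\alpha\in(0,1):\beta_w'(\alpha)=\tau\}.$$
If $E$ contained an interval, analyticity would make $\beta_w(\alpha)-\tau\alpha$ constant on $(0,1)$, with a value above $V_{\rm b}\ge0$. However, the Cauchy–Schwarz inequality gives $f(x)^2\le e^{(x-x')^2}f(x')$ for every rule. Hence $\beta_w(\alpha)^2\le e^{4A^2}\alpha\to0$ as $\alpha\to0$. So $E$ contains no interval.

Wilkie's theorem [16] states that the real field expanded by everywhere-defined Pfaffian functions is o-minimal. Since $\phi'=-x\phi$ and $\mathcal Q'=-\phi$, it follows that every subset of $\mathbb R$ defined by a first-order formula in real polynomials, $\phi$ and $\mathcal Q$ is a finite union of points and intervals. The equioscillation conditions, the equations $g(t_k)=0$, and (3) give such a formula for $E$. Therefore $E$ is finite.

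By Theorem 3.3, only finitely many patterns occur when $\tau\ne1$, and infinitely many occur when $\tau=1$. ∎

## 4. EQUILIBRIUM RISKS

### 4.1 High Signal-to-Noise Ratio

The antipodal equilibrium becomes error-free as the amplitudes grow. The full equilibrium set behaves differently. Define
$$W(h)=\frac1h\int_{-h/2}^{h/2}\big(\theta_h(y)-\tau\theta_h(y-h/2)\big)^+dy .$$

**Theorem 4.1.** *Fix $\tau$, and let $A=\min\{A_0,A_1\}\to\infty$. If $4A/n\to h\in(0,\infty)$, then $V_n\to W(h)$. Consequently, for every $v\in(V_{\rm b},1)$, there are informative equilibria whose values tend to $v$.*

*Proof.* By (5), we may assume $A_0=A_1=A$. For a period $H$ and $p\in[0,1]$, let $\delta_p$ be the indicator of the points within distance $pH/2$ of $H\mathbb Z$. By (9), the function $f_p=\delta_p*\phi$ satisfies
$$Hf_p'(x)=\theta_H(x+pH/2)-\theta_H(x-pH/2)\le0\qquad(0\le x\le H/2).$$
Since $f_p$ is even and periodic, its range is $[a_p,b_p]=[f_p(H/2),f_p(0)]$. Moreover,
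$$b_p-\tau a_p=\frac1H\int_{-pH/2}^{pH/2}\big(\theta_H(y)-\tau\theta_H(y-H/2)\big)\,dy .$$
The integrand decreases in $|y|$ on $[-H/2,H/2]$, so $\max_p(b_p-\tau a_p)=W(H)$. For $H=4A/n$, a translate of $f_p$ has $n+1$ alternating extrema in $[-A,A]$. Thus $V_n\ge W(4A/n)$.

For the upper bound, fix $H>h$ and $\epsilon>0$, and choose $R>0$ with $2\mathcal Q(R)\le\epsilon$. Let $(a,b)\in\mathcal R_w$, where $w$ has order $n$. We claim that, for large $A$,
$$b-\tau a\le W(H)+2\tau\epsilon. \tag{13}$$
If $a+2\epsilon>1$, this follows from $W(H)\ge1-\tau$. Otherwise choose $p$ with $a_p=a+2\epsilon$, and set $\delta_p$ to zero outside $[-A-R,A+R]$. For large $A$, the resulting rule $\tilde\delta$ has
$$m\le4(A+R)/H+4<n$$
thresholds. It also satisfies $a<f_{\tilde\delta}\le b_p$ on $[-A,A]$.

Suppose $b>b_p$. Take $m+1$ consecutive points of a witness for $(a,b)$, starting with label $0$. The inequalities of Lemma 2.3 hold strictly at these points, contradicting its conclusion. Hence $b\le b_p$, and (13) follows.

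The function $W$ is continuous, so the two bounds give $V_n\to W(h)$. By (9), $W(h)\to V_{\rm b}$ as $h\to0$. Taking $p=1/2$ shows that $W(h)\to1$ as $h\to\infty$. Thus every $v\in(V_{\rm b},1)$ equals some $W(h)$, and Theorem 3.1 supplies the equilibria. ∎

### 4.2 Application to Subjective Priors

With common zero-one costs, $\xi_0=\xi_1=1$ and $\tau=\pi_0^r/\pi_1^r$. The equilibrium set is independent of the transmitter's prior, which extends the robustness observed in [1] to mixed policies. The receiver's prior matters sharply: $N$ is infinite exactly when that prior is uniform.

The additional equilibria need not be worse for both players. Take $A_0=A_1=A\le0.4$ and $\tau=1$. In (2) we have $t>1$, since $\cosh A<e^{A^2/2}$. Its detection probability therefore satisfies
$$1-2\mathcal Q(t)>1-2\mathcal Q(1)>1-\mathcal Q(A),$$
and the last quantity is the detection probability of the antipodal equilibrium.

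By continuity, (2) retains this advantage for $\tau$ slightly above one, where every non-informative equilibrium has $\beta=0$. A transmitter with $\pi_1^t$ close enough to one then strictly prefers (2) to every equilibrium with deterministic signals.

## 5. EXTENSION TO CONFLICTING COSTS

**Theorem 5.1.** *(i) There is no informative equilibrium if $\xi_0,\xi_1<0$, or if $\xi_0<0<\xi_1$ and $A_1\le A_0$.*

*(ii) Let $\xi_0<0<\xi_1$ and $A_1>A_0$. The pairs $(S_0,S_1)=\pm(A_0,A_1)$ give informative equilibria with one threshold. Further informative equilibria exist if and only if $\tau>e^{(A_0^2-A_1^2)/2}$. They are exactly*
$$\delta=\mathbb 1_{\{|y|>t\}},\qquad \mu_i(\{A_i\})=\frac{1+\rho_i}2,\qquad \mu_i(\{-A_i\})=\frac{1-\rho_i}2,$$
*where $\rho_0\in[-1,1]$ is arbitrary, and $t>0$ and $\rho_1$ are determined by*
$$\frac{\cosh A_1t}{\cosh A_0t}=\tau e^{(A_1^2-A_0^2)/2},\qquad \rho_1\tanh A_1t=\rho_0\tanh A_0t. \tag{14}$$

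*The case $\xi_1<0<\xi_0$ follows by the label symmetry.*

*Proof.* If $\xi_0,\xi_1<0$, then $\alpha=\max_{I_0}f\ge f(0)\ge\min_{I_1}f=\beta$, so (1) excludes informativeness.

If $\xi_0<0<\xi_1$, then $\alpha=\max_{I_0}f$ and $\beta=\max_{I_1}f$. In an informative equilibrium, (1) forces $A_1>A_0$ and $\mu_1(I_0)=0$. The supports are finite by analyticity, and the coefficients of $g$ have at most two sign changes. There are thus at most two thresholds.

With one threshold, $f$ is strictly monotone. This forces one of the two deterministic pairs, and both are equilibria.

With two thresholds, $\mu_1$ has mass on both sides of $I_0$, and $\delta$ is the indicator of the complement of an interval. Then $f$ increases strictly with the distance from the midpoint of that interval. Both $\pm A_1$ must be maximizers, so the midpoint is zero and each $\mu_i$ is supported on $\{\pm A_i\}$. Hence
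$$\frac{g(y)}{\phi(y)}=e^{-A_1^2/2}(\cosh A_1y+\rho_1\sinh A_1y)-\tau e^{-A_0^2/2}(\cosh A_0y+\rho_0\sinh A_0y).$$
The equations $g(\pm t)=0$ are equivalent to (14). The ratio of hyperbolic cosines increases strictly from $1$ to $\infty$, which gives the condition on $\tau$.

Conversely, (14) implies $|\rho_1|<1$. Thus $g$ is positive near $\pm\infty$, and by Lemma 2.1 its only zeros are simple zeros at $\pm t$. Both players therefore use best replies. ∎

## 6. CONCLUDING REMARKS

With aligned costs and unrestricted policies, the scalar binary signaling game has a hierarchy of equilibria like that of Crawford and Sobel. Its length is governed by the signal amplitude and by the receiver's threshold $\tau$, and the receiver's best attainable value falls as thresholds are added. With conflicting costs, the hierarchy stops at two thresholds or earlier.

Two questions remain open. First, we proved uniqueness for a given pattern and false alarm probability, but not for a given pattern and $\tau$. For equal powers and $\tau\ne1$, Theorem 3.2 gives exactly $2N-1$ patterns. Strict concavity of every $\beta_w$ would show that this is also the exact number of informative equilibria.

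Second, the classification is for the scalar channel. Each scalar equilibrium can be played along an eigenvector of the noise covariance in the vector model of [1], but the sign-counting arguments do not describe all vector equilibria.
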